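# Conditional $f$-Information Generalization Bounds via a Logistic Guess

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof of the "oracle" conditional mutual information (CMI) generalization bound of Wang and Mao (2024). We guess the membership bit from the loss difference with a logistic model and evaluate the log-likelihood of the guess. The only inequalities used are $\log x\le x-1$ and $p(1-p)\le 1/4$. The proof needs neither bounded loss differences nor the oracle term, so it gives the stronger second-moment bound that Yueksel (2026) deduced from an inequality of Topsøe. We then show that the mutual information bound implies the squared Hellinger and Jensen–Shannon bounds of Wang and Mao, with optimal constants. Their theorem for unbounded losses follows from the same lemma.

## 1 Introduction

A learning algorithm generalizes well if its output reveals little about its training data. Russo and Zou [2] and Xu and Raginsky [3] quantified this principle with mutual information (MI). Steinke and Zakynthinou [4] introduced the supersample setting, in which a fair bit selects each training point from a pair, and one measures only the information revealed about these bits. Later refinements treat the points individually [5] and replace the hypothesis by its losses [6] or by their difference [7].

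Wang and Mao [1] extended this framework to $f$-information. Their main theorem [1, Theorem 3.1] assumes that $|\ell(w,z_1)-\ell(w,z_2)|\le1$ for all $w,z_1,z_2$. In the notation of Section 2, it states that

$$
|\mathcal E_\mu(\mathcal A)|\le\frac1n\sum_{i=1}^n\sqrt{2\big(\mathbb E[\Delta L_i^2]+|\mathbb E[G_i]|\big)\,I(\Delta L_i;U_i)}.\tag{1}
$$

They call it an oracle bound because $\mathbb E[G_i]$ is itself the quantity to be controlled. Their proof inserts the inverse of a convex conjugate into a variational formula. It then bounds this inverse below by a parabola, whose curvature and range of validity must be tuned together. Other divergences require their own parabolas.

A shorter route is already available. Yueksel [8, Section 4] records the bound without the term $|\mathbb E[G_i]|$. It is deduced there from a "fair-bit inequality", credited to Topsøe [9] and to Lu and Li (2015). This is the closest earlier work, and it gives the simplest proof of (1) that we know of.

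Our contributions are as follows: 1) We prove the fair-bit inequality directly from the log-likelihood of one logistic guess (cf. Lemma 3.1), which gives (1) in its stronger form (cf. Theorem 3.1) with no auxiliary divergence, series expansion or Cauchy–Schwarz inequality; 2) We show that the squared Hellinger (SH) and Jensen–Shannon (JS) bounds follow from the MI bound through a single tangent line (cf. Lemma 3.2 and Theorem 3.2); 3) We obtain the unbounded-loss theorem of [1] from the same lemma (cf. Theorem 4.1).

## 2 Preliminaries

**Notation.** Logarithms are natural and $0\log0=0$. A *fair bit* is a uniform random variable on $\{0,1\}$. We write $\|\cdot\|_p$ for the $L_p$ norm. The logistic function $\sigma(y)=1/(1+e^{-y})$ satisfies $\sigma(y)+\sigma(-y)=1$ and $\sigma'=\sigma(1-\sigma)$.

**Generalization Error.** A possibly randomized algorithm $\mathcal A$ maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to a hypothesis $W$. For a nonnegative loss $\ell$, let $L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)]$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. We study $\mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_S(W)]$.

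**Supersample Setting.** Draw $n$ pairs $\widetilde Z_i=(\widetilde Z_{i,0},\widetilde Z_{i,1})$ with i.i.d. entries of law $\mu$. Independently, draw i.i.d. fair bits $U_1,\dots,U_n$, and train on $Z_i=\widetilde Z_{i,U_i}$. Put

$$
\Delta L_i=\ell(W,\widetilde Z_{i,1})-\ell(W,\widetilde Z_{i,0}),\qquad G_i=(-1)^{U_i}\Delta L_i .
$$

We assume throughout that each $\Delta L_i$ is integrable, which is automatic under the hypothesis of (1). The unused point $\widetilde Z_{i,1-U_i}$ has law $\mu$ and is independent of $(W,S)$. Hence $\mathbb E[G_i\mid W,S]=L_\mu(W)-\ell(W,Z_i)$, and

$$
\mathcal E_\mu(\mathcal A)=\frac1n\sum_{i=1}^n\mathbb E[G_i].\tag{2}
$$

**$f$-Divergence and $f$-Information.** Let $U$ be a fair bit, let $X$ be any random variable, and write $p(u|x)=\mathbb P(U=u\mid X=x)$. The joint law has density $r(x,u)=2p(u|x)\in[0,2]$ with respect to $Q=P_XP_U$. For a convex $\phi$ with $\phi(1)=0$, the $f$-information is $I_\phi(X;U)=\mathbb E_Q[\phi(r)]$. As in [1], the quantities $I$, $I_{\chi^2}$, $I_{\rm H^2}$ and $I_{\rm JS}$ are generated respectively by

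$$
x\log x,\qquad (x-1)^2,\qquad(\sqrt x-1)^2,\qquad x\log\tfrac{2x}{1+x}+\log\tfrac2{1+x}.
$$

All four are finite because $r$ is bounded. In particular, $I(X;U)=\mathbb E[\log(2p(U|X))]$. A superscript $\widetilde Z_i$ indicates that the information is computed under the conditional law given $\widetilde Z_i$.

## 3 Conditional $f$-Information Bounds: Square-Integrable Loss Difference Case

Our bounds rest on one lemma, the fair-bit inequality of [8].

**Lemma 3.1.** *Let $U$ be a fair bit, and let $G=(-1)^Uf(X)$ with $\mathbb E[f(X)^2]<\infty$. Then*

$$
(\mathbb E[G])^2\le2\,\mathbb E[G^2]\,I(X;U).
$$

*Proof.* We may assume $\mathbb E[G^2]>0$. For $t\in\mathbb R$, guess $U$ from $X$ with the probabilities $q(u|x)=\sigma(t(-1)^uf(x))$, which sum to one over $u$. By $\log x\le x-1$,

$$
\mathbb E\Big[\log\frac{q(U|X)}{p(U|X)}\Big]\le\mathbb E\Big[\sum_{u:\,p(u|X)>0}q(u|X)\Big]-1\le0 .
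$$

The function $\log(2\sigma(y))$ has value $0$ and slope $\frac12$ at the origin, and its second derivative is $-\sigma(1-\sigma)\ge-\frac14$. It is therefore at least $\frac y2-\frac{y^2}8$ on all of $\mathbb R$. Since $q(U|X)=\sigma(tG)$, these two facts give

$$
I(X;U)\ \ge\ \mathbb E\big[\log(2\sigma(tG))\big]\ \ge\ \frac t2\,\mathbb E[G]-\frac{t^2}8\,\mathbb E[G^2].\tag{3}
$$

Take $t=2\,\mathbb E[G]/\mathbb E[G^2]$. ∎

### 3.1 Mutual Information Bound

**Theorem 3.1.** *If $\mathbb E[\Delta L_i^2]<\infty$ for every $i$, then*

$$
|\mathcal E_\mu(\mathcal A)|\le\frac1n\sum_{i=1}^n\sqrt{2\,\mathbb E[\Delta L_i^2]\,I(\Delta L_i;U_i)} .
$$

*In particular, (1) holds whenever the loss differences lie in $[-1,1]$.*

*Proof.* Apply Lemma 3.1 with $X=\Delta L_i$, $U=U_i$ and $f(x)=x$ to each term of (2). Adding the nonnegative term $|\mathbb E[G_i]|$ to $\mathbb E[\Delta L_i^2]$ gives (1). ∎

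This completes the proof of the main theorem. The fast-rate bounds [1, Corollaries 3.1 and 3.2] follow as well, since each is Theorem 3.1 with an additional nonnegative term.

**Comparison with the Original Proof.** The argument of [1] starts from $I(\Delta L_i;U_i)\ge\mathbb E[\log(1+tG_i)]$. In our terms, it uses the linear guess $(1+tG_i)/2$. This is a probability only when $|tG_i|\le1$, which is why boundedness is assumed.

Moreover, $\log(1+x)\ge x-x^2/2$ fails for negative $x$. One must therefore use $x-ax^2$ on an interval depending on $a$, and enlarge $a$ until the optimal $t$ is admissible. This enlargement produces the oracle term. The logistic guess is always a probability, and its logarithm has its most negative second derivative at the origin. One parabola thus works on the whole line, and the parameter $a$ and the admissibility check both disappear.

**Comparison with the Route through Topsøe's Inequality.** When we write out the route cited in [8], it has three steps. Let $p_0,p_1$ be densities of $X$ given $U=0,1$.

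1. Identify $2I(X;U)$ with the capacitory discrimination of $p_0$ and $p_1$.
2. Bound this below by half the triangular discrimination $\int(p_0-p_1)^2/(p_0+p_1)$, which [9] does through an infinite series.
3. Bound $\int f\,(p_0-p_1)$ in terms of the triangular discrimination by a weighted Cauchy–Schwarz inequality.

In contrast, (3) passes from the information to the two moments in one line. It introduces no second divergence, and the only property of the posterior it uses is that it cancels in $\mathbb E[q/p]$. Topsøe's inequality then becomes a consequence, namely the first inequality of Lemma 3.2.

**Realizable Setting.** The same guess handles the case $0\le G_i\le1$. Let $t\to\infty$ in the first inequality of (3). Monotone convergence gives

$$
I(\Delta L_i;U_i)\ge\mathbb P(G_i>0)\log2\ge\mathbb E[G_i]\log2 .
$$

This recovers the bound $\mathcal E_\mu(\mathcal A)\le\sum_iI(\Delta L_i;U_i)/(n\log2)$ of [1, 7].

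### 3.2 Other $f$-Information Bounds

The remaining divergences can be compared directly with MI.

**Lemma 3.2.** *For a fair bit $U$ and any $X$,*

$$
I_{\chi^2}(X;U)\le2I(X;U)\le4\min\{I_{\rm H^2}(X;U),\,I_{\rm JS}(X;U)\}.
$$

The first inequality is Lemma 3.1 applied to the posterior mean of $(-1)^U$. The second uses one tangent line to $x\phi''(x)$, which is the same line for SH and JS. Appendix A proves the lemma and the following consequence.

**Theorem 3.2.** *Under the condition of Theorem 3.1, let $V_i=\mathbb E[\Delta L_i^2\mid\widetilde Z_i]$, and let $I_\phi$ be either $I_{\rm H^2}$ or $I_{\rm JS}$. Then*

$$
\begin{aligned}
|\mathcal E_\mu(\mathcal A)|&\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{V_i\,I^{\widetilde Z_i}_{\chi^2}(\Delta L_i;U_i)}\\
&\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2V_i\,I^{\widetilde Z_i}(\Delta L_i;U_i)}\\
&\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{4V_i\,I^{\widetilde Z_i}_{\phi}(\Delta L_i;U_i)} .
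\end{aligned}
$$

This implies all four disintegrated theorems of [1]. The table lists the factor multiplying the information under the square root, with $g_i=|\mathbb E[G_i\mid\widetilde Z_i]|$.

| Information | Result in [1] | Factor in [1] | Factor here |
|---|---|---|---|
| $\chi^2$ | Theorem B.2 | $2V_i+2g_i$ | $V_i$ |
| MI | Theorem B.1 | $2V_i+2g_i$ | $2V_i$ |
| SH | Theorem 3.2 | $4V_i+2g_i$ | $4V_i$ |
| JS | Theorem 3.3 | $16V_i+4g_i$ | $4V_i$ |

In the experiments of [1], the oracle SH bound is smaller than the oracle MI bound. Theorem 3.2 shows that, without the oracle terms and with the same conditioning, the MI bound is never larger than the SH or JS bound.

## 4 Extension to Heavy-Tailed Loss Difference

Theorem 3.1 already permits unbounded losses. When the second moment is large or infinite, we follow [1] and truncate. No new lemma is needed, because $f$ is arbitrary in Lemma 3.1.

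Let $\phi_\alpha(x)=|x-1|^\alpha$, so that $I_{\phi_\alpha}^{1/\alpha}=\|r-1\|_{L_\alpha(Q)}$. For $\alpha=\infty$, we take this identity as the definition.

**Theorem 4.1.** *Let $C\ge0$, and let $\alpha,\beta\in[1,\infty]$ satisfy $1/\alpha+1/\beta=1$. Then*

$$
|\mathcal E_\mu(\mathcal A)|\le\frac1n\sum_{i=1}^n\Big(\sqrt{2\,\mathbb E[\Delta L_i^2\mathbf 1_{|\Delta L_i|\le C}]\,I(\Delta L_i;U_i)}+\|\Delta L_i\mathbf 1_{|\Delta L_i|>C}\|_\beta\,I_{\phi_\alpha}(\Delta L_i;U_i)^{1/\alpha}\Big).
$$

The proof is in Appendix B. For every $q\ge1$, Hölder's inequality gives

$$
\|\Delta L_i\mathbf 1_{|\Delta L_i|>C}\|_\beta\le\mathbb P(|\Delta L_i|>C)^{\frac{q-1}{q\beta}}\,\|\Delta L_i\|_{q\beta}.
$$

Theorem 4.1 therefore implies [1, Theorem 4.1], again without its oracle term.

## 5 Tightness of the Constants

**Example 1.** Let $\mu$ be uniform on $[0,1]$, and let $B\in\{-1,1\}$ be an independent sign with mean $\delta\in(0,1)$. The algorithm outputs $W=(S,B)$. The loss $\ell((s,b),z)$ is $(1-b)/2$ if $z$ occurs in $s$, and $(1+b)/2$ otherwise.

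Here $G_i=B$ almost surely, so $\mathcal E_\mu(\mathcal A)=\delta$ and $\Delta L_i^2=1$. With or without conditioning on $\widetilde Z_i$, the density $r$ takes the values $1\pm\delta$, each with $Q$-probability $\frac12$. Hence, as $\delta\to0$,

$$
I_\phi(\Delta L_i;U_i)=\frac{\phi(1+\delta)+\phi(1-\delta)}2=\frac{\phi''(1)}2\,\delta^2+o(\delta^2).
$$

A bound with summands $\sqrt{c\,\mathbb E[\Delta L_i^2]\,I_\phi}$ thus requires $c\ge2/\phi''(1)$, and so does its disintegrated form. This threshold is $1,2,4,4$ for $\chi^2$, MI, SH and JS respectively. The constants in Theorems 3.1 and 3.2 are therefore optimal, even for losses with values in $\{0,1\}$.

## 6 Other Related Works and Limitations

The ingredients of (3) are classical. Its first inequality is the decoder bound on MI, used by Barber and Agakov [10]. It can also be read as [1, Lemma 3.1] with $tG$ replaced by $\tanh(tG/2)$. Its second inequality is the quadratic bound on the logistic log-likelihood of Böhning and Lindsay [11]. This is equivalent to $\cosh y\le e^{y^2/2}$, which is familiar from self-normalized inequalities for symmetric variables [12] and, as a case of Hoeffding's lemma, from CMI bounds [4].

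Lemma 3.2 uses the standard method of comparing generators, treated systematically in [13]. The SH bound on its own also follows from a classical mean-difference estimate for the Hellinger distance (see [14]), and the JS bound on its own follows from [9]. What Theorem 3.2 adds is that both are implied by the MI bound. The $\chi^2$ bound and the tail term of Theorem 4.1 use the Hölder argument of [15], as in [1]. Related supersample bounds appear in [16].

The statements of Lemma 3.1 and Theorem 3.1 are not new, and our contribution to them is the proof. The saving over [1] is substantial. The saving over the route through [9] is smaller: that route is already short, its series can be replaced by a second-derivative estimate, and its scalar inequality is the Legendre dual of ours. Finally, like those of [1], our bounds hold only in expectation.

## Appendix A Omitted Proofs in Section 3

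Let $m(x)=p(0|x)-p(1|x)$, so that $m(X)=\mathbb E[(-1)^U\mid X]$ and $r(x,u)=1+(-1)^um(x)$. For integrable $f(X)$ and $\alpha\in[1,\infty]$, it follows that

$$
\mathbb E[(-1)^Uf(X)]=\mathbb E[m(X)f(X)],\qquad\|r-1\|_{L_\alpha(Q)}=\|m(X)\|_\alpha.\tag{4}
$$

### A.1 Proof of Lemma 3.2

Take $f=m$ in Lemma 3.1. By (4), both $\mathbb E[G]$ and $\mathbb E[G^2]$ equal $\mathbb E[m(X)^2]=I_{\chi^2}$. Hence $I_{\chi^2}\le2I$.

For SH and JS, the function $x\phi''(x)$ equals $1/(2\sqrt x)$ and $1/(1+x)$ respectively. Both are convex on $(0,\infty)$, so both lie above their common tangent $(3-x)/4$ at $x=1$. Consequently,

$$
h(x)=\phi(x)-\tfrac34x\log x+\tfrac18(x-1)^2
\qquad\text{satisfies}\qquad
xh''(x)=x\phi''(x)-\tfrac{3-x}4\ge0 .
$$

Thus $h$ is convex on $[0,2]$, the endpoint $0$ being included by continuity. Jensen's inequality gives $\mathbb E_Q[h(r)]\ge h(1)=0$, and so

$$
I_\phi\ge\tfrac34I-\tfrac18I_{\chi^2}\ge\tfrac12I.\qquad∎
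$$

### A.2 Proof of Theorem 3.2

Since $U_i$ is independent of $\widetilde Z_i$, it remains a fair bit conditionally on $\widetilde Z_i$. Under this conditional law, (4) and the Cauchy–Schwarz inequality give, almost surely,

$$
|\mathbb E[G_i\mid\widetilde Z_i]|\le\sqrt{V_i\,I_{\chi^2}^{\widetilde Z_i}(\Delta L_i;U_i)} .
$$

Taking expectations and using (2) proves the first inequality. The other two follow from Lemma 3.2 under the same conditional law. ∎

## Appendix B Omitted Proof in Section 4

### B.1 Proof of Theorem 4.1

Fix $i$, and let $X=\Delta L_i$ and $U=U_i$. Lemma 3.1 with $f(x)=x\mathbf 1_{|x|\le C}$ gives

$$
|\mathbb E[G_i\mathbf 1_{|X|\le C}]|\le\sqrt{2\,\mathbb E[X^2\mathbf 1_{|X|\le C}]\,I(X;U)} .
$$

By (4) and Hölder's inequality,

$$
|\mathbb E[G_i\mathbf 1_{|X|>C}]|=|\mathbb E[m(X)X\mathbf 1_{|X|>C}]|\le\|X\mathbf 1_{|X|>C}\|_\beta\,I_{\phi_\alpha}(X;U)^{1/\alpha}.
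$$

Add the two estimates and use (2). ∎
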